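# A SHORT PROOF OF THE VALIDITY OF A BOOTSTRAP UNIFORM CONFIDENCE BAND FOR CONDITIONAL QUANTILE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Horowitz and Krishnamurthy (2017) proposed bootstrap confidence bands for a conditional quantile function estimated by local linear regression with a data-driven bandwidth of order $n^{-1/5}$. This paper gives short proofs of their Gaussian approximation to the estimator and their coverage theorem for the uniform band. It also shows that the uniform coverage probability tends to 1. The setting is theirs: a scalar covariate, an error independent of it, and smoothness in the interior of the support. Two implicit conditions are made explicit: the kernel has bounded variation, and the boundary of the support has measure zero. A count of observations in small boxes replaces empirical process theory.

Their theorem on the pointwise band is false as stated. Under additional smoothness at the boundary, it holds with the exceptional proportion $\xi$ replaced by $2\xi$, and the factor 2 is sharp.

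Key words: Quantile regression; confidence band; bootstrap; strong approximation

## 1. INTRODUCTION

The subject of this paper is the coverage of confidence bands for $g$ in the model

$$Y=g(X)+\varepsilon;\qquad P(\varepsilon\le 0)=\tau, \tag{1.1}$$

where $X$ is scalar and $\varepsilon$ is independent of $X$. At conventional bandwidths, the bias of a local linear estimator of $g$ is as large as its standard error. Building on Hall and Horowitz (2013), Horowitz and Krishnamurthy (2017) (hereinafter HK) widen the usual bands by an amount computed from a bootstrap estimate of the bias. Theorem numbers attributed to HK are those of the 2017 working paper.

The main theorem reproved here is that HK's uniform band has at least its nominal coverage asymptotically (HK Theorem 3.5). The Gaussian approximation on which it rests (HK Theorem 3.1) is also reproved. Both are obtained under HK's assumptions, with the two implicit conditions named in the abstract. HK's pointwise result (Theorem 3.4) cannot be proved as printed. I give a counterexample and, under one more assumption, a sharp correction.

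Existing arguments start from a Bahadur representation or a uniform convergence rate. Such results have been obtained by Chaudhuri (1991); Kong, Linton, and Xia (2010); and Guerre and Sabbah (2012). Härdle and Song (2010) and Chao, Proksch, Dette, and Härdle (2017) combine linearization with strong approximation of an empirical process. HK use the Guerre-Sabbah rate, empirical process bounds from Pollard (1984), repeated applications of the theorem of Komlós, Major, and Tusnády (1975), a lemma that removes the random bandwidth, and an expansion of the residual distribution function. The present proof of the main theorem needs none of these.

Its devices have precedents. Bahadur (1966) combined a grid with a binomial tail bound. Pollard (1991) and Hjort and Pollard (1993) used convexity to locate minimizers. Bhattacharya (1974) applied Skorokhod's embedding to observations sorted by a covariate. Révész (1979) showed that short stretches of a Brownian path imitate prescribed shapes. The idea that noise forces the largest bias estimate to be large is HK's. The convolution kernel in Theorem 3.3 has a counterpart for mean regression in Cavaliere, Gonçalves, Nielsen, and Zanelli (2025).

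Section 2 describes the bands and the argument. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs.

## 2. INFORMAL DESCRIPTION OF THE METHOD AND THE PROOF

Let $f$ and $f_\varepsilon$ be the densities of $X$ and $\varepsilon$. Let $K$ be the kernel and $h$ the bandwidth, which is close to $h_0=d_0n^{-1/5}$. Write

$$N=nh,\quad u_i=\frac{X_i-x}{h},\quad p=f_\varepsilon(0),\quad v=\tau(1-\tau),\quad B_K=\int K^2,\quad \kappa_2=\int u^2K(u)\,du,$$

$$\mu(x)=\tfrac12 d_0^{5/2}\kappa_2\,g''(x),\qquad \psi_0(x)=p^{-1}[vB_K/f(x)]^{1/2},\qquad \lambda(x)=\mu(x)/\psi_0(x).$$

Let $W_1$ be the continuous, stationary, mean-zero Gaussian process with covariance function $B_K^{-1}\int K(u)K(u+t)\,du$. The bands are formed over a set $\mathcal S$ at nominal level $1-\alpha_0\in(0,1)$.

### 2.1 The Estimation Procedure

*Step 1: Estimate $g$.* Let $\rho_\tau(y)=y[\tau-I(y\le0)]$. Let $(\hat b_0,\hat b_1)$ be any measurable minimizer of $\sum_i\rho_\tau[Y_i-b_0-b_1(X_i-x)]K(u_i)$, and set $\hat g(x)=\hat b_0$. The standard error $\hat\sigma(x)$ is $N^{-1/2}\psi_0(x)$ with estimates $\hat f$ and $\hat p$ in place of $f$ and $p$.

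*Step 2: Center the residuals.* Let $q_n$ be the $\tau$ quantile of the residuals $Y_j-\hat g(X_j)$. Let $\hat F$ be the empirical distribution function of $\hat\varepsilon_j=Y_j-\hat g(X_j)-q_n$.

*Step 3: Estimate $\lambda$.* Draw $\varepsilon_i^*$ from $\hat F$, put $Y_i^*=\hat g(X_i)+\varepsilon_i^*$, and set

$$\hat\lambda(x)=[vB_K\hat f(x)N]^{-1/2}\sum_iK(u_i)\big\{\tau-P^*[Y_i^*\le\hat b_0+\hat b_1(X_i-x)]\big\}.$$

As in HK's theory, the bootstrap probability $P^*$ is exact. HK use one symbol for both $\hat\sigma$ and $N^{1/2}\hat\sigma$. The scaling above is the one under which $\hat\lambda$ estimates $\lambda$, as they intend. Define

$$G(t)=N^{1/2}[\hat F(N^{-1/2}t)-\tau],\qquad D_x(u)=N^{1/2}[\hat b_0+\hat b_1hu-\hat g(x+hu)].$$

Then

$$\hat\lambda(x)=-[vB_K\hat f(x)]^{-1/2}N^{-1}\sum_iK(u_i)\,G[D_x(u_i)]. \tag{2.1}$$

*Step 4: Form the uniform band.* Let $\hat\lambda_{\max}$ and $\hat\lambda_{\min}$ be the supremum and infimum of $\hat\lambda$ on $\mathcal S$. Holding these and $h$ fixed, let $\hat t_U$ solve

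$$P\big[-t-\hat\lambda_{\min}\le W_1(x/h)\le t-\hat\lambda_{\max}\ \ \forall x\in\mathcal S\big]=1-\alpha_0. \tag{2.2}$$

The band is $\hat g\pm\hat t_U\hat\sigma$.

*Step 5: Form the pointwise band.* Let $Z\sim N(0,1)$, and let $U$ be uniform on $\mathcal S$ and independent of $Z$. Let $\chi(b)$ be the $1-\alpha_0$ quantile of $|Z+b|$. It is continuous and strictly increasing for $b\ge0$. Put

$$L_\xi=\sup\{L:P(|\lambda(U)|\ge L)\ge\xi\},$$

and define $\hat L_\xi$ in the same way from $\hat\lambda$, with the data held fixed. The band is $\hat g\pm\chi(\hat L_\xi)\hat\sigma$. This is HK's band, because their adjusted significance level is $2\{1-\Phi[\chi(|\hat\lambda(x)|)]\}$. HK claim coverage on $\mathcal R_\xi=\{x\in\mathcal S:|\lambda(x)|<L_\xi\}$.

### 2.2 Outline of the Proof

Every indicator sum that must be linearized counts the points $(X_i,\varepsilon_i)$ lying between a curve and the horizontal axis. If each box in a fixed fine grid holds about its expected number of points, then every such count is a Riemann sum. The curve and the bandwidth may depend on the data in any way. Convexity then reduces $\hat g-g$ to a weighted sum of the signs of the errors, and those signs form a random walk that can be embedded in a Brownian motion.

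Among the roughly $1/h$ windows in $\mathcal S$, there is one in which the Brownian noise makes $\hat g$ look like a parabola with scaled curvature of order $(\log n)^{1/2}$. Because $G$ is monotone, $|\hat\lambda|$ is at least of that order there. This adds a fixed fraction to the critical value, which absorbs the bias and the error in $\hat\sigma$.

## 3. THEORETICAL RESULTS

The assumptions are as follows.

**Assumption 1:** The data are an independent random sample from (1.1), with $0<\tau<1$ and $\varepsilon$ independent of $X$.

**Assumption 2:** The support of $X$ is compact, and its boundary has Lebesgue measure zero. The density $f$ is bounded away from 0 on the support and continuously differentiable in its interior.

**Assumption 3:** The density $f_\varepsilon$ is continuously differentiable near 0, and $p>0$.

**Assumption 4:** The function $g$ has three continuous derivatives in the interior of the support.

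**Assumption 5:** $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

**Assumption 6:** $h/h_0=1+O_p(n^{-D})$ for some $D>0$, and $d_0>0$.

These follow from HK's assumptions, except for the null boundary and the bounded variation of $K$. HK's proof uses both tacitly: it applies interior results at all design points, and it integrates by parts against $K'$.

As in HK's proofs, $\hat p$ is consistent and $\hat f$ is uniformly consistent on $\mathcal S$. No rates are required. The set $\mathcal S$ is a compact subset of the interior of the support and contains a non-degenerate interval $\mathcal I$. HK's proof takes $\mathcal S$ itself to be an interval.

### 3.1 Asymptotic Approximation to the Estimator

**Theorem 3.1:** Let Assumptions 1-6 hold. For each $n$ there is a version of $W_1$ on the probability space of the data such that, for some $c>0$,

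$$\sup_{x\in\mathcal S}\big|(nh)^{1/2}[\hat g(x)-g(x)]-\mu(x)-\psi_0(x)W_1(x/h_0)\big|=O_p(n^{-c}).\quad\blacksquare$$

This is HK Theorem 3.1 with a rate.

### 3.2 Coverage Probabilities of the Bands

**Theorem 3.2:** Let Assumptions 1-6 hold. Then

$$\lim_{n\to\infty}P\big[\,|\hat g(x)-g(x)|\le\hat t_U\hat\sigma(x)\ \ \forall x\in\mathcal S\,\big]=1.\quad\blacksquare$$

This implies HK Theorem 3.5, which asserts a lower limit of at least $1-\alpha_0$.

The remaining result is not needed for Theorems 3.1 and 3.2. It requires control of the residuals near the boundary, and so it uses an assumption that HK do not make.

**Assumption 7:** The support of $X$ is an interval on which $f$ and $g''$ are Lipschitz.

Let $s^2=B_K^{-1}\int(K*K-K)^2$. This is positive because $K*K$ and $K$ have different second moments. Define $b_\xi$ by $P(|\lambda(U)+sZ|>b_\xi)=\xi$.

**Theorem 3.3:** Let Assumptions 1-7 hold, and let $0<\xi<1/2$.

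(i) There is a stationary, mean-zero Gaussian process $\Delta$ with variance $s^2$ such that

$$\sup_{x\in\mathcal S}\big|[\hat f(x)/f(x)]^{1/2}\hat\lambda(x)-\lambda(x)-\Delta(x)\big|=o_p(1).$$

(ii) $\hat L_\xi\to^p b_\xi$ and $b_\xi>L_{2\xi}$. The limiting coverage of the pointwise band at $x\in\mathcal S$ is at least $1-\alpha_0$ if and only if $|\lambda(x)|\le b_\xi$. Thus coverage holds on $\mathcal R_{2\xi}$ and fails on at most a proportion $2\xi$ of $\mathcal S$.

(iii) For each $\pi\in(\xi,2\xi)$ there is a model satisfying Assumptions 1-7 and all of HK's assumptions in which $b_\xi<L_\xi$. In this model, coverage fails at some points of $\mathcal R_\xi$ and on at least a proportion $\pi$ of $\mathcal S$. $\blacksquare$

Part (iii) contradicts HK Theorem 3.4(ii)-(iii). Part (ii) shows that their guarantee is restored by running the procedure with $\xi/2$.

Part (i) corrects HK Theorem 3.2, which gives $\Delta$ variance 1. For the uniform kernel, $s^2=1/6$. The difference arises because HK discard a kernel average of $W_1$ that is not negligible.

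## 4. CONCLUSIONS

Under Assumptions 1-6, HK's Gaussian approximation and uniform coverage theorem follow from box counting, convexity, and textbook properties of Brownian motion. The uniform band is asymptotically conservative at every nominal level. Under Assumption 7 as well, the pointwise band has the advertised guarantee once $\xi$ is halved. The box count does not give the sharp Bahadur remainder, but none of these conclusions requires it.

## 5. MATHEMATICAL APPENDIX: PROOFS OF THEOREMS

Below, $c$ denotes positive constants that may change from line to line, and "w.p.a.1" means with probability approaching 1. Write $A\approx A'$ if $|A-A'|=O_p(n^{-c})$ for some $c>0$, uniformly over all free variables. Multiplication by a power of $\log n$ preserves this relation.

Let $\mathcal C$ be any compact subset of the interior of the support. The functions $f$ and $g''$ are Lipschitz near $\mathcal C$. Let $F_X$ and $F_n$ be the true and empirical distribution functions of $X$, so that $\sup|F_n-F_X|=O_p(n^{-1/2})$. The letter $k$ denotes a fixed function of bounded variation that vanishes outside $[-1,1]$.

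### 5.1 Two Lemmas

Cut the $x$-axis into *cells* of length $n^{-1/4}$. Cut the strip over each cell into *boxes* of height $n^{-9/20}$, with $\varepsilon=0$ as a grid line. With $\delta=n^{-1/20}$, a box has width of order $\delta h$ and height of order $\delta N^{-1/2}$.

Fix $e>0$ so that $p/2\le f_\varepsilon\le2p$ on $[-2e,2e]$. Consider the $O(n)$ boxes that lie near $\mathcal C$ and meet $|\varepsilon|\le e$. Each has expected count $O(n^{3/10})$. By Bernstein's inequality, a binomial count with mean $m$ deviates from $m$ by more than $t$ with probability at most $2\exp[-t^2/(2m+t)]$. A union bound shows that w.p.a.1

$$\text{each of these boxes holds its expected number of points }(X_i,\varepsilon_i)\text{ to within }n^{1/5}. \tag{5.1}$$

Call a family of possibly random functions $\phi$ *slow* if $\sup|\phi|\le\log^2n$ w.p.a.1 and the largest oscillation $\omega$ of any member on any cell satisfies $\omega\approx0$.

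**Lemma 5.1:** Put $\Lambda=\int k(u)\phi(x+hu)f(x+hu)\,du$. Uniformly over $x\in\mathcal C$ and over $\phi$ in a slow family,

(a) $N^{-1}\sum_ik(u_i)\phi(X_i)\approx\Lambda$;

(b) $N^{-1/2}\sum_ik(u_i)\{I[N^{1/2}\varepsilon_i\le\phi(X_i)]-I(\varepsilon_i\le0)\}\approx p\Lambda$.

*Proof:* The function $k$ is a difference of bounded monotone functions on $[-1,1]$, and hence a signed mixture of indicators of intervals. It suffices to treat such indicators, uniformly over the interval. The corresponding $x$-interval meets $O(\delta^{-1})$ cells.

(a) Replace $\phi$ by a constant on each cell and $F_n$ by $F_X$. The error is $O_p(\omega+\delta^{-1}n^{1/2}N^{-1}\log^2n)\approx0$.

(b) The sum is the signed number of points between the graph of $N^{-1/2}\phi$ and the axis. This region meets $O(\delta^{-2}\log^2n)$ boxes, so their discrepancies in (5.1) total $O(n^{3/10}\log^2n)$.

Only $O(\delta^{-1}\log^2n+\delta^{-2}\omega)$ boxes are cut by the graph or by the ends of the interval. Each has actual and expected count $O(\delta^2N^{1/2})$.

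Both errors are $\approx0$ after division by $N^{1/2}\asymp n^{2/5}$. The count may therefore be replaced by $n\int[F_\varepsilon(N^{-1/2}\phi)-F_\varepsilon(0)]f$, taken over the interval. Now use $F_\varepsilon(t)-F_\varepsilon(0)=pt+O(t^2)$. Q.E.D.

Define $s_i=\tau-I(\varepsilon_i\le0)$ and $S(z)=\sum_is_iI(X_i\le z)$. Recall Lévy's modulus of continuity: on a bounded interval, the increments of Brownian motion over distances at most $t\le1/2$ are bounded by a single finite random multiple of $[t\log(1/t)]^{1/2}$.

**Lemma 5.2:** For each $n$ there is a two-sided Brownian motion $\mathbb B$ on the probability space of the data such that, with $\mathbb M(z)=\int_{-\infty}^zf^{1/2}d\mathbb B$,

$$\sup_z|S(z)-(nv)^{1/2}\mathbb M(z)|=O_p(n^{1/4}\log n).$$

*Proof:* On an auxiliary space, take the $X_i$ and an independent Brownian motion $\mathbb B_0$. Let $T_0=0$, and let $T_j$ be the first time after $T_{j-1}$ at which $\mathbb B_0-\mathbb B_0(T_{j-1})$ hits $\tau-1$ or $\tau$. The increments $\mathbb B_0(T_j)-\mathbb B_0(T_{j-1})$ are i.i.d. copies of $s_1$. The durations $T_j-T_{j-1}$ are i.i.d. with mean $v$ and finite variance.

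Assign the $j$th increment to the $j$th smallest $X_i$. This reproduces the law of $(X_i,s_i)_{i\le n}$, and $S(z)=\mathbb B_0(T_{nF_n(z)})$. Kolmogorov's maximal inequality and the bound on $F_n-F_X$ give

$$\sup_z|T_{nF_n(z)}-nvF_X(z)|=O_p(n^{1/2}).$$

By scaling and Lévy's modulus, $S(z)=\mathbb B_0[nvF_X(z)]+O_p(n^{1/4}\log n)$ uniformly. The process $\mathbb B_0(nvF_X)$ has the law of $(nv)^{1/2}\mathbb M$, so the required coupling exists on some space.

Any coupling of a random vector with a continuous process can be realized as a function of that vector and an independent uniform variable (Kallenberg 2002, Theorem 6.10). The data supply such a variable: the conditional distribution function of $\varepsilon_1$ given $s_1$, evaluated at $\varepsilon_1$. Q.E.D.

Define, simultaneously for all $x$ and $h$,

$$J_k(x,h)=(hB_K)^{-1/2}\int k\Big(\frac{z-x}{h}\Big)d\mathbb B(z)=-(hB_K)^{-1/2}\int[\mathbb B(x+hu)-\mathbb B(x)]\,dk(u).$$

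Write $J_k(x)=J_k(x,h_0)$. Then $J_K(x)$ is a version of $W_1(x/h_0)$. Lévy's modulus gives, uniformly over bounded $x,x'$, bandwidths $h,h'\in[h_0/2,2h_0]$, and $\gamma\in[1/n,1]$,

$$J_k=O_p(\log^{1/2}n),\qquad J_k(x,h)-J_k(x',h')=O_p[(\gamma\log n)^{1/2}]\ \text{ if }|x-x'|+|h-h'|\le\gamma h_0. \tag{5.2}$$

In particular, $J_k(x,h)\approx J_k(x)$ at the data-driven bandwidth.

Because $f^{1/2}$ is Lipschitz near $\mathcal C$, integration by parts gives

$$\mathbb M(x+hu)-\mathbb M(x)=f(x)^{1/2}[\mathbb B(x+hu)-\mathbb B(x)]+O_p(h^{3/2}\log n)$$

uniformly over $x\in\mathcal C$ and $|u|\le1$. Summation by parts and Lemma 5.2 now yield

$$Z_k(x)\equiv N^{-1/2}\sum_ik(u_i)s_i\approx[vB_Kf(x)]^{1/2}J_k(x)=pf(x)\psi_0(x)J_k(x). \tag{5.3}$$

### 5.2 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1:** Parameterize the fitted line at $x\in\mathcal C$ by $\theta=(\theta_0,\theta_1)$, where

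$$b_0+b_1hu=g(x)+g'(x)hu+N^{-1/2}(\theta_0+\theta_1u).$$

Let $(V(x),V_1(x))$ be the minimizing $\theta$, so that $V=N^{1/2}(\hat g-g)$. By Taylor's theorem,

$$r_x(u)\equiv N^{1/2}[g(x+hu)-g(x)-g'(x)hu]\approx\mu(x)u^2/\kappa_2\qquad(|u|\le1).$$

The objective function is convex in $\theta$ and has the subgradient

$$\Psi_x(\theta)=N^{-1/2}\sum_iK(u_i)\binom{1}{u_i}\big\{I[N^{1/2}\varepsilon_i\le\theta_0+\theta_1u_i-r_x(u_i)]-\tau\big\}.$$

The functions $\theta_0+\theta_1u-r_x(u)$ with $|\theta|\le\log n$, regarded as functions of $x+hu$, form a slow family. Lemma 5.1(b), (5.3), and the symmetry of $K$ give, for these $\theta$,

$$\Psi_x(\theta)\approx pf(x)\begin{pmatrix}1&0\\0&\kappa_2\end{pmatrix}[\theta-\theta^*(x)],\qquad\theta^*=\binom{\mu+\psi_0J_K}{\psi_0J_{uK}/\kappa_2}=O_p(\log^{1/2}n).$$

Let the error in this relation be $O_p(n^{-2c})$. Then w.p.a.1, for every $x$, we have $(\theta-\theta^*)'\Psi_x(\theta)>0$ on the whole circle $|\theta-\theta^*|=n^{-c}$. By convexity, the objective increases strictly along each ray from $\theta^*$ beyond that circle. Every minimizer therefore lies in the disk, and

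$$V\approx\mu+\psi_0J_K,\qquad V_1\approx\psi_0J_{uK}/\kappa_2\qquad\text{on }\mathcal C. \tag{5.4}$$

Take $\mathcal C=\mathcal S$. Q.E.D.

**Proof of Theorem 3.2:** By (5.2) and (5.4), $V$ is slow on every $\mathcal C$. Let $M=(\log n)^{1/2}/20$ and $a=\eta M$, where the constant $\eta>0$ is chosen in Step 3. Put $A=\max\{G(a),-G(-a)\}$.

*Step 1: $A\ge ca$ w.p.a.1.* The set $\mathcal C$ can be given probability arbitrarily close to 1, and $\hat g\to^p g$ uniformly on it. The empirical distribution function of the uncentered residuals therefore converges in probability to $F_\varepsilon$. Since $p>0$, it follows that $q_n\to^p0$.

The inequality $N^{1/2}|\hat\varepsilon_j|<a$ says that $\varepsilon_j$ is within $aN^{-1/2}$ of $q_n+N^{-1/2}V(X_j)$. Because $V$ is slow, this region contains w.p.a.1 at least $aN^{-1/2}n^{9/20}$ whole boxes over each of the at least $cn^{1/4}$ cells in $\mathcal I$. These boxes lie in $|\varepsilon|\le e$, so by (5.1) each holds at least $cn^{3/10}$ points.

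Thus at least $canN^{-1/2}$ residuals satisfy the inequality, and $2A\ge G(a)-G(-a)\ge ca$.

*Step 2: The noise imitates a parabola somewhere.* Choose at least $cn^{1/5}$ points $x_j\in\mathcal I$ that are $6h_0$ apart. The paths

$$\mathbb B_j(u)=h_0^{-1/2}[\mathbb B(x_j+h_0u)-\mathbb B(x_j)],\qquad|u|\le3,$$

are independent Brownian motions. For smooth $H$ with $H(0)=0$, the Cameron-Martin formula and the symmetry of Brownian motion give

$$P(\|\mathbb B_j-H\|_\infty\le1)=e^{-\frac12\int H'^2}E\Big[I(\|\mathbb B_j\|_\infty\le1)\cosh\int H'd\mathbb B_j\Big]\ge c\,e^{-\frac12\int H'^2}.$$

For $H(u)=\pm Mu^3/3$, this is at least $ce^{-49M^2}\ge cn^{-1/8}$. Since $1/8<1/5$, w.p.a.1 there is, for each sign $\nu=\pm1$, a point $x=x_j$ at which $|\mathbb B_j(u)+\nu Mu^3/3|\le1$ on $[-3,3]$.

At this point, the definition of $J_k$ gives

$$J_K(x+h_0t)=-\nu B_K^{-1/2}M(t^2+\kappa_2)+O(1)\quad(|t|\le2),\qquad J_{uK}(x)=O(1).$$

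By definition,

$$D_x(u)=V(x)+uV_1(x)-V(x+hu)-r_x(u). \tag{5.5}$$

Apply (5.4) on a compact neighborhood of $\mathcal S$. Then w.p.a.1, with a non-random bound on the remainder,

$$\nu D_x(u)=B_K^{-1/2}\psi_0(x)Mu^2+O(1)\qquad(|u|\le1).$$

*Step 3: $\sup_{\mathcal S}|\hat\lambda|\ge c(\log n)^{1/2}$ w.p.a.1.* Fix $u_0>0$ with $\int_{|u|\le u_0}K\le1/5$, and set $\eta=\frac12B_K^{-1/2}u_0^2\min_{\mathcal S}\psi_0$. At the point found in Step 2, $\nu D_x(u)\ge a$ for $u_0<|u|\le1$, and $\nu D_x(u)\ge-a$ for $|u|\le u_0$.

Take $\nu=1$ if $A=G(a)$, and $\nu=-1$ otherwise. Because $G$ is nondecreasing, $\nu G[D_x(u)]\ge A$ on the first range and $\nu G[D_x(u)]\ge-A$ on the second. Lemma 5.1(a) with $\phi=1$ gives

$$\nu N^{-1}\sum_iK(u_i)G[D_x(u_i)]\ge Af(x)\big[\tfrac45-\tfrac15-o_p(1)\big].$$

The claim follows from (2.1) and Step 1.

*Step 4: Comparison with the critical value.* Let $\ell_n=[2\log(1/h_0)]^{1/2}$, which is a constant multiple of $(\log n)^{1/2}$ to first order. Apply the normal tail bound on a grid of mesh $h_0/\log^2n$, and use (5.2) between grid points. This gives $\sup_{\mathcal S}|J_K|\le[1+o_p(1)]\ell_n$. By (5.4) and the consistency of $\hat f$ and $\hat p$,

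$$\sup_{\mathcal S}|\hat g-g|/\hat\sigma\le[1+o_p(1)]\ell_n.$$

On the other hand, $\mathcal I$ contains $m\ge c/h$ points that are $2h$ apart. In (2.2), the values of $W_1(x/h)$ at these points are independent and standard normal. Hence both $\Phi(\hat t_U-\hat\lambda_{\max})^m$ and $\Phi(\hat t_U+\hat\lambda_{\min})^m$ are at least $1-\alpha_0$. It follows that $1-\Phi(\hat t_U-\sup_{\mathcal S}|\hat\lambda|)=O_p(h_0)$. By Step 3,

$$\hat t_U\ge[1-o_p(1)]\ell_n+\sup_{\mathcal S}|\hat\lambda|\ge[1+c-o_p(1)]\ell_n.$$

The two displayed bounds prove the theorem. Q.E.D.

### 5.3 Proof of Theorem 3.3

**Part (i):** We first show that $V$ is slow on the whole support. Under Assumption 7, the proof of Lemma 5.1 applies with $\mathcal C$ equal to the support and $f=0$ outside it. Write $\mathbf u=(1,u)'$ and $Q_x=\int K(u)\mathbf u\mathbf u'f(x+hu)\,du$. At least half of each window lies in the support, so $Q_x$ is uniformly positive definite. The lemma gives $\Psi_x(\theta)\approx pQ_x(\theta-\theta^*)$, where now

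$$\theta^*(x)=Q_x^{-1}\Big[\frac{\mu(x)}{\kappa_2}\int K(u)\mathbf u\,u^2f(x+hu)\,du+\frac1p\binom{Z_K(x)}{Z_{uK}(x)}\Big].$$

The integrals, including $Q_x$, vary by $O(\delta)$ on a cell. The process $\mathbb M$ is a Brownian motion run on the Lipschitz clock $F_X$, so (5.2) holds with $\mathbb M$ in place of $\mathbb B$. By Lemma 5.2, $\theta^*$ is slow and $O_p(\log^{1/2}n)$. The convexity argument of Theorem 3.1 gives the same properties to $V$.

Next, tile the support with intervals of length $h$. Apply Lemma 5.1(b) on each with $\phi=V+t$, multiply by $h$, and add. Since $N^{1/2}n^{-1}\sum_js_j\approx0$,

$$N^{1/2}\Big\{n^{-1}\sum_jI[Y_j-\hat g(X_j)\le N^{-1/2}t]-\tau\Big\}\approx p\Big(t+\int Vf\Big)\qquad(|t|\le\log n).$$

Therefore $N^{1/2}q_n\approx-\int Vf$, and $G(t)\approx pt$ for $|t|\le\frac12\log n$.

For $x\in\mathcal S$, substitute this into (2.1) and use Lemma 5.1(a), (5.5), (5.4), and (5.2). The result is

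$$\Big[\frac{\hat f(x)}{f(x)}\Big]^{1/2}\hat\lambda(x)\approx-\frac{1}{\psi_0(x)}\int K(u)D_x(u)\,du\approx\lambda(x)+\int K(u)J_K(x+h_0u)\,du-J_K(x).$$

The last two terms equal

$$\Delta(x)=(h_0B_K)^{-1/2}\int(K*K-K)\Big(\frac{z-x}{h_0}\Big)d\mathbb B(z),$$

which is stationary and has variance $s^2$.

**Part (ii):** The proportion of $\mathcal S$ on which $|\lambda+\Delta|>b$ has mean $P(|\lambda(U)+sZ|>b)$. Its variance is $O(h_0)$, because values of $\Delta$ more than $4h_0$ apart are independent. The mean is continuous and strictly decreasing in $b\ge0$. Part (i) therefore gives $\hat L_\xi\to^pb_\xi$.

By Theorem 3.1, the coverage probability at $x$ tends to $P[|Z+\lambda(x)|\le\chi(b_\xi)]$. This is at least $1-\alpha_0$ exactly when $|\lambda(x)|\le b_\xi$.

If $|y|\ge L\ge0$, then $P(|y+sZ|>L)>1/2$. Also $P(|\lambda(U)|\ge L_{2\xi})\ge2\xi$. Hence $P(|\lambda(U)+sZ|>L_{2\xi})>\xi$, and so $b_\xi>L_{2\xi}$. The definition of $L_{2\xi}$ now gives $P(|\lambda(U)|>b_\xi)<2\xi$.

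**Part (iii):** Let $X$ be uniform on $[0,1]$, $\varepsilon$ normal with $\tau$ quantile 0, $K$ uniform, $h=h_0$, and $\mathcal S=[1/4,3/4]$. Then $\lambda$ is a constant multiple of $g''$ and can be any smooth function.

Fix $\pi'\in(\pi,2\xi)$. Let $\lambda=Lw$, where $w$ is smooth, takes values in $[0,1]$, equals 1 on a proportion $\pi$ of $\mathcal S$, and vanishes outside a proportion $\pi'$. Since $\pi>\xi$, we have $L_\xi=L$. For large $L$,

$$P(|\lambda(U)+sZ|>L)\le\pi'/2+2P(sZ>L)<\xi,$$

so $b_\xi<L$. By part (ii), coverage fails wherever $\lambda>b_\xi$. This set includes the proportion $\pi$ of $\mathcal S$ on which $\lambda=L$. By continuity, it also includes points with $b_\xi<\lambda<L$, and these belong to $\mathcal R_\xi$. Q.E.D.
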